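\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\kl}{\mathsf{d}}
\newcommand{\MM}{\mathrm{MMSE}}
\newcommand{\IRS}{I_{\mathrm{RS}}}
\newcommand{\KG}{K_{\mathrm{G}}}

\begin{document}
\title{Mutual information for the stochastic block model with a small group:\\ the limits of the replica formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barbier, Chan and Macris proved a single-letter (replica) formula for the mutual information of the degree-balanced two-groups stochastic block model with fixed group proportions and diverging degrees. We determine how far it extends when the fraction $r$ of the $n$ nodes in the smaller group satisfies $r\to0$ and $nr\to\infty$. If $p$ is the mean edge probability, the formula has vanishing relative error at all signal strengths if and only if $nrp(1-p)\gg\ln(1/r)$. We also find the leading order of the mutual information at every density where this condition fails. When the small group has constant internal degree $c$ and is denser than the whole graph by a power of $1/r$, the answer is an integral against the balanced load distribution of a sparse random graph. For $c>2$ this gives block models of diverging degree whose first order transitions are dense in an interval of parameters. No analytic potential optimised over finitely many bounded order parameters can describe them.
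\end{abstract}

\section{Introduction}

In the stochastic block model (SBM), hidden labels determine the edge probabilities of an observed graph. The mutual information between labels and graph measures how much can be learned, and its singularities are the phase transitions of the inference problem. For two groups with equal expected degrees, its limit is the minimum of an explicit potential over one scalar. This \emph{replica formula} was proved for equal groups in \cite{DAM} and for unequal groups in \cite{LM}, by comparison with Gaussian matrix estimation. Barbier, Chan and Macris \cite{BCM} proved it directly by adaptive interpolation, for mean degrees ranging from arbitrarily slow divergence to linear growth. Several groups are considered in \cite{RMV}, and bounded degrees in \cite{CKPZ,DM}.

All these results keep the group proportions fixed. However, it is asymmetry that produces the first order transition in the model of \cite{BCM}, so one wants to know how much asymmetry their theorem can bear. The Gaussian problem suggests that there is no obstacle. There the replica formula persists when the sparsity of the signal vanishes slowly enough \cite{BMR}, and there is a single all-or-nothing transition \cite{BMR,NZ}.

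We show that the graph behaves differently, and we locate the obstacle exactly. Let the smaller group contain a fraction $r\to0$ of the nodes, with $nr\to\infty$. The replica formula is then asymptotically exact for all signal strengths if and only if $np(1-p)$ is much larger than $r^{-1}\ln(1/r)$. Without this condition both bounds of \cite{BCM} can fail. The upper bound survives up to a factor $2$, which is optimal. The lower bound does not survive up to any constant factor.

One could hope to repair the formula by choosing another potential. Our main example excludes this for analytic potentials on compact domains. We compute the mutual information to leading order for all densities and signal strengths. In one regime the graph has diverging degrees, while the small group spans a subgraph of constant mean degree $c$. The nodes of that group then become recoverable at different noise levels, according to their \emph{balanced loads} in the sense of Hajek \cite{Haj}. For $c>2$, the limiting mutual information has a corner at every rational value in $(2/c,1)$ of the exponent that measures the contrast between the two densities.

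The proofs do not use interpolation. They rest on a finite-$n$ sum rule, which expresses the mutual information through an optimisation over subsets of the small group. The same rule controls posterior samples, and hence the estimation error.

\section{Setting and results: two-groups SBM with a small group}

We use the model of \cite{BCM} and usually omit the index $n$ from the parameters. Let $r\in(0,1/2]$ and $\rho=r/(1-r)$. The labels $X_1,\dots,X_n$ are independent, equal to $\rho^{-1/2}$ with probability $r$ and to $-\rho^{1/2}$ otherwise. Their common law $\PP_r$ has mean zero and variance one. Given $\bm X$, the edges are independent and
\[
\PP(G_{ij}=1\mid \bm X)=p+\Delta X_iX_j ,\qquad i<j .
\]
Here $p\in(0,1)$, and $\Delta\ne0$ is \emph{admissible} if the three possible values of this probability lie in $[0,1]$. Nodes of both groups have expected degree $(n-1)p$. Put $I=I(\bm X;\bm G)$ and $\lambda=n\Delta^2/(p(1-p))$. The replica prediction for $I$ is
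\[
\IRS=n\min_{q\in[0,\lambda]}\Psi(q,\lambda,r),\qquad
\Psi(q,\lambda,r)=\frac\lambda4+\frac{q^2}{4\lambda}-\E\ln\sum_x\PP_r(x)e^{\sqrt q\,Zx+qXx-qx^2/2},
\]
with $X\sim\PP_r$ and $Z\sim\mathcal N(0,1)$ independent. For fixed $r$, the two theorems of \cite{BCM} give $I=\IRS+o(n)$ under
\[
\text{(h1)}\quad np(1-p)^3\to\infty,\qquad\qquad \text{(h2)}\quad \lambda\text{ has a finite limit}.
\]
Our only standing hypothesis is
\[
\text{(s)}\quad r\to0\quad\text{and}\quad k\equiv nr\to\infty .
\]
Write $L=\ln(1/r)$. Under (s) the entropy $H(\bm X)\sim kL$ is $o(n)$. An additive error $o(n)$ therefore says nothing, and we study relative errors.

\begin{theorem}[Range of the replica formula]\label{thm:range}
Assume {\rm(s)} and let $p=p_n\in(0,1)$ be arbitrary. Suprema are over admissible $\Delta$.
\begin{enumerate}
\item[(i)] We have $\sup_\Delta|I/\IRS-1|\to0$ if and only if
\begin{equation}\label{eq:crit}
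\frac{nr\,p(1-p)}{\ln(1/r)}\longrightarrow\infty .
\end{equation}
\item[(ii)] Suppose that the ratio in \eqref{eq:crit} tends to $0$, that $np(1-p)\ge1$ and that $k\ge L$. Then there is an admissible sequence $\Delta$ with $\IRS\sim H(\bm X)$ and $I=o(H(\bm X))$.
\item[(iii)] We always have $\limsup_n\sup_\Delta I/\IRS\le2$. For each $\vartheta\in(0,1)\cup(1,2]$ there are parameters satisfying {\rm(s)}, {\rm(h1)} and {\rm(h2)} for which $I/\IRS\to\vartheta$ and $I/H(\bm X)$ has a positive limit.
\end{enumerate}
\end{theorem}

We next give the true value of $I$. Passing to the complement graph replaces $(p,\Delta)$ by $(1-p,-\Delta)$ and changes neither $I$ nor $\lambda$. \emph{From now on we therefore take $p\le1/2$.} The edge probability inside the small group is $p_1=p+\Delta/\rho$. Admissibility requires $\Delta\le p$, so $p_1\le p/r$. Let $\kl(a\|b)$ be the relative entropy between Bernoulli laws of means $a$ and $b$, and set
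\[
K=\frac k2\,\kl(p_1\|p),\qquad c_n=kp_1,\qquad \gamma_n=\frac{\ln\max\{1,p_1/p\}}{L}\in[0,1].
\]
Thus $c_n$ is the mean internal degree of the small group and $\gamma_n$ is the contrast exponent. We measure the estimation error by
\[
\MM=\frac1n\sum_{i=1}^n\E\big[(X_i-\E[X_i\mid\bm G])^2\big]\in[0,1].
\]

An \emph{allocation} on a finite graph splits a unit mass on each edge between its two endpoints. The \emph{load} $b_i$ is the total mass received by node $i$. The allocation is \emph{balanced} if no edge gives mass to an endpoint whose load strictly exceeds that of the other endpoint. Balanced allocations exist and all have the same loads \cite{Haj}.

We use the following result of Anantharam and Salez \cite[Theorem 1 and (6.1)]{AS}. For each $c>0$ there is a probability measure $\mu_c$ on $[0,\infty)$, of mean $c/2$, which is the weak limit of the empirical distribution of balanced loads along every sequence of finite graphs converging locally to the Poisson$(c)$ Galton--Watson tree. In particular this convergence holds in probability for Erd\H{o}s--R\'enyi graphs $G(m,p_1)$ with $m\to\infty$ and $mp_1\to c$. Define
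\[
\Phi_c(\gamma)=\int\min\{1,\gamma b\}\,\mu_c(db).
\]

\begin{theorem}[Mutual information and MMSE]\label{thm:main}
Assume {\rm(s)}, $p\le1/2$, and that $\Delta$ is admissible.
\begin{enumerate}
\item[(a)] \emph{Sparse interior.} If $c_n\to c\in(0,\infty)$ and $\gamma_n\to\gamma\in(0,1]$, then $I/H(\bm X)\to\Phi_c(\gamma)$ and
\[
\mu_c\big([0,1/\gamma)\big)\le\liminf_n\MM\le\limsup_n\MM\le\mu_c\big([0,1/\gamma]\big).
\]
\item[(b)] \emph{All other cases.} If no subsequence satisfies the hypotheses of {\rm(a)}, then
\[
I=(1+o(1))\,k\min\{K,L\}.
\]
Moreover $\MM\to1$ if $\limsup K/L<1$, and $\MM\to0$ if $\liminf K/L>1$.
\end{enumerate}
\end{theorem}

Every parameter sequence has a subsequence of type (a) or (b), so the theorem describes all possible limits. No condition on the mean degree is needed. Type (a) contains the example announced in the introduction.

\begin{theorem}[A dense set of first order transitions]\label{thm:dense}
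Assume {\rm(s)} and fix $c>2$. For fixed $\gamma\in(0,1)$ and $z>0$, consider the model with
\begin{equation}\label{eq:example}
p_1=c/k,\qquad p=z\,p_1r^\gamma,\qquad \Delta=\rho(p_1-p),
\end{equation}
and write $\MM(z)$ for its error. It is admissible for large $n$, satisfies {\rm(h1)} and {\rm(h2)}, and has $I/H(\bm X)\to\Phi_c(\gamma)$. Furthermore:
\begin{enumerate}
\item[(i)] $\Phi_c$ is not differentiable at any rational $\gamma\in(2/c,1)$.
\item[(ii)] For each such $\gamma$ there is a constant $z>1$ with $\liminf_n\big(\MM(z)-\MM(1/z)\big)>0$.
\item[(iii)] On no compact interval $J\subset(2/c,1)$ of positive length can one write
\[
\Phi_c(\gamma)=\min_{q\in B}\max_{q'\in B'}F(\gamma,q,q')
\]
with $B,B'$ finite unions of compact boxes in finite-dimensional spaces and $F$ real analytic near $J\times B\times B'$.
\end{enumerate}
\end{theorem}

\emph{Remark 1:} The mean degree in \eqref{eq:example} is asymptotic to $zc\,r^{\gamma-1}$. Taking $r=n^{-\beta}$ with $\beta$ close to $1$ and $c$ large, the phenomenon occurs at mean degrees above $n^{1-\varepsilon}$ for any given $\varepsilon>0$. The replica formula predicts $I\sim H(\bm X)$ throughout this family (see Lemma~\ref{lem:rs}) and detects none of the transitions. This does not contradict \cite{BCM}, where $r$ is fixed.

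\emph{Remark 2:} Theorem~\ref{thm:main}(a) gives the limit of the MMSE unless $1/\gamma$ is one of the countably many atoms of $\mu_c$. Theorem~\ref{thm:dense}(ii) shows that some exception is necessary. At those points a bounded change of the mean degree moves the MMSE by a constant, so $(c,\gamma)$ does not determine it. We do not compute the profile in $z$.

\emph{Remark 3:} Since $\Phi_c(\gamma)=c\gamma/2-\gamma\int(b-1/\gamma)_+\,\mu_c(db)$, the function $\Phi_c$ can be evaluated from the distributional fixed point equation in \cite[Theorem 2]{AS}.

\medskip
We now compare these statements with the closest earlier work. For fixed $r$, condition \eqref{eq:crit} becomes the density condition $np(1-p)\to\infty$ of \cite{DAM}. The threshold $K=L$ in Theorem~\ref{thm:main}(b) is the one found by Hajek, Wu and Xu \cite{HWX} for almost exact recovery of one planted community. They work without degree balancing, under a regularity assumption which holds for bounded log-likelihood ratios. Finer results for planted independent sets and sparser communities are in \cite{CG}. Part (b) should be read as the mutual information counterpart of \cite{HWX}, extended to unbounded likelihood ratios. Part (a) identifies the only regime in which that picture can break down.

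For a prescribed planted subgraph, all-or-nothing transitions are studied in \cite{MNSSZ}, and staircase MMSE curves are obtained in \cite{LPRZ} by successively removing densest subgraphs. The sharp result of \cite{LPRZ} requires the planted graph to have superlogarithmic average degree, which excludes type (a).

Densest subgraphs and balanced loads also govern the alignment of correlated random graphs \cite{DD,Du,Vas}. In particular Du \cite{Du} expressed the recoverable fraction of a hidden permutation through $\mu_c$, and the MMSE bounds in (a) are the analogue of his theorem for the block model. Bounding a partition function from below by its best planted sub-configuration is the starting point of the heuristic in \cite[Section 1.2]{Du}. The proofs there proceed by other means. Our sum rule supplies a matching upper bound for the SBM, and this yields the mutual information itself. Du also conjectured that, between $1$ and the top of the support, the atoms of $\mu_c$ are exactly the rationals. We need only that the rationals are atoms, and verify this elementary direction in Lemma~\ref{lem:atoms}.

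\section{Reduction to the small group}

Let $C=\{i:X_i>0\}$ be the small group and $m=|C|$. Then $m/k\to1$ in mean square. The bracket $\langle-\rangle$ denotes the average over a set $S$ drawn from the posterior law of $C$ given $\bm G$. Since $X_i=(\bm 1_{i\in C}-r)/\sqrt{r(1-r)}$, and $S,C$ are independent and identically distributed given $\bm G$,
\begin{equation}\label{eq:mmse}
(1-r)\,\MM=\frac1k\,\E\langle|C\setminus S|\rangle .
\end{equation}
Put $\delta=p_1-p=\Delta/\rho$, $v(x)=x(1-x)$ and $W_{ij}=(G_{ij}-p)/v(p)$. For $T\subset\{1,\dots,n\}$ define
\[
\ell(T)=\sum_{\{i,j\}\subset T}\ln(1+\delta W_{ij}),\qquad \phi(T)=\ell(T)-L|T|,\qquad \phi^*=\max_{T\subset C}\phi(T).
\]
Here $\ell(T)$ is the log-likelihood ratio of edge probability $p_1$ against $p$ inside $T$. It is almost surely finite for $T\subset C$, and $\E\,\ell(C)=(1-1/n)kK$. The following proposition is proved in Section~\ref{sec:sum}.

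\begin{proposition}[Sum rule]\label{prop:sum}
For all $n\ge2$, $r\le1/2$ and admissible parameters,
\begin{align}
\big|I-\E[\ell(C)-\phi^*]\big|&\le3ke^\lambda,\label{eq:sum1}\\
\E\langle\phi^*-\phi(S\cap C)\rangle&\le5ke^\lambda,\label{eq:sum2}\\
I&\le k(K+\lambda).\label{eq:sum3}
\end{align}
\end{proposition}

The errors are negligible at scale $kL$ when $\lambda$ is bounded. We check that this is the case whenever $K=O(L)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\kl(a\|b)=(a-b)^2\int_0^1\frac{(1-s)\,ds}{v((1-s)b+sa)} .
\end{equation}
Let $u=\delta/p\in[-1,1/\rho]$ and
\[
g(u)=\int_0^1\frac{2(1-s)}{1+su}\,ds=\frac{2\{(1+u)\ln(1+u)-u\}}{u^2}.
\]
This function is continuous and strictly decreasing, with $g(-1)=2$, $g(0)=1$ and $g(\infty)=0$. Since $v(x)\le x$, equation \eqref{eq:taylor} implies
\begin{equation}\label{eq:Klow}
K\ge\tfrac14\,kp\,u^2g(u).
\end{equation}
Now $g(u)\ge g(1/\rho)\ge2\rho^2(L-1)/r$ and $\lambda\le2n\rho^2pu^2$. Hence, once $L>1$,
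\begin{equation}\label{eq:lambda}
\lambda\le\frac{4K}{L-1}.
\end{equation}
Finally, if $p_1\ge p$ then $-p_1\le(1-p_1)\ln\frac{1-p_1}{1-p}\le0$. Therefore
\begin{equation}\label{eq:Kc}
\gamma_n\to\gamma>0\quad\Longrightarrow\quad K/L=(1+o(1))\,c_n\gamma/2 .
\end{equation}

\subsection{The sparse interior: proof of Theorem \ref{thm:main}(a)}\label{sec:a}

Here $p_1\to0$ and $p=p_1r^{\gamma_n}$. By \eqref{eq:lambda} and \eqref{eq:Kc}, $\lambda\le2c+1$ for large $n$. Let $e(T)$ be the number of edges inside $T$ and put $\psi(T)=\gamma_ne(T)-|T|$. Each edge contributes $\gamma_nL$ to $\ell(T)$. Each non-edge contributes $\ln\frac{1-p_1}{1-p}\in[-2p_1,0]$. Consequently
\begin{equation}\label{eq:phipsi}
\max_{T\subset C}|\phi(T)-L\psi(T)|\le m^2p_1,\qquad \E[m^2p_1]=(c+o(1))k .
\end{equation}

Let $(b_i)_{i\in C}$ be the balanced loads of the graph induced on $C$. For every $T\subset C$ we have $e(T)\le\sum_{i\in T}b_i$. Equality holds for $T=C$. It also holds for $T=\{i:\gamma_nb_i>1\}$, because an edge leaving this set gives all its mass to the outside endpoint. Thus $\psi^*\equiv\max_{T\subset C}\psi(T)=\sum_{i\in C}(\gamma_nb_i-1)_+$, and
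\begin{align}
\gamma_ne(C)-\psi^*&=\sum_{i\in C}\min\{1,\gamma_nb_i\},\label{eq:load1}\\
\psi^*-\psi(T)&\ge\sum_{i\in C\setminus T}(\gamma_nb_i-1)_++\sum_{i\in T}(1-\gamma_nb_i)_+ .\label{eq:load2}
\end{align}
Define the probability measure
\[
\nu_n(\,\cdot\,)=\frac1k\,\E\,\#\{i\in C:b_i\in\cdot\,\}.
\]
Given $C$, the induced graph is $G(m,p_1)$. By \cite{AS} and $m/k\to1$, we have $\nu_n\to\mu_c$ weakly. Combining \eqref{eq:sum1}, \eqref{eq:phipsi} and \eqref{eq:load1},
\[
\frac I{kL}=\int\min\{1,\gamma_nb\}\,\nu_n(db)+O(1/L)\longrightarrow\Phi_c(\gamma).
\]

Next take $T=S\cap C$ in \eqref{eq:load2}. By \eqref{eq:sum2} and \eqref{eq:phipsi}, the $\E\langle-\rangle$ average of its right side is at most $Ak/L$ for large $n$, where $A$ depends only on $c$. For $\varepsilon>0$, a node of $C\setminus S$ with $\gamma_nb_i\ge1+\varepsilon$ contributes at least $\varepsilon$. So does a node of $C\cap S$ with $\gamma_nb_i\le1-\varepsilon$. With \eqref{eq:mmse} we obtain, for all $\varepsilon>0$,
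\begin{equation}\label{eq:sandwich}
\nu_n(\gamma_nb\le1-\varepsilon)-\frac A{\varepsilon L}\le(1-r)\,\MM\le\nu_n(\gamma_nb<1+\varepsilon)+\frac A{\varepsilon L}.
\end{equation}
Let $n\to\infty$, use the portmanteau theorem, and then let $\varepsilon\to0$. \qed

\subsection{The remaining cases: proof of Theorem \ref{thm:main}(b)}

We use two lemmas, proved in Appendix~\ref{app:fluct} and Section~\ref{sec:weak} respectively.

\begin{lemma}[Uniform fluctuations]\label{lem:fluct}
Under {\rm(s)},
\[
\E\max_{T\subset C}\Big|\ell(T)-\binom{|T|}2\kl(p_1\|p)\Big|\le(2+o(1))\,k\sqrt{2K(3+\gamma_nL)} .
\]
\end{lemma}

\begin{lemma}[Weak signals]\label{lem:weak}
Under {\rm(s)}, if $K/L\to0$ then $I\sim kK$.
\end{lemma}

It suffices to treat subsequences along which $K/L\to\kappa\in[0,\infty]$ and $\gamma_n\to\gamma\in[0,1]$.

Suppose first that $\kappa<\infty$, without yet assuming type (b). Then $\lambda$ is bounded by \eqref{eq:lambda}. For $T\subset C$ let $\tau(T)=|T|/m$, with $\tau=0$ if $m=0$, and let $f(\tau)=\kappa\tau^2-\tau$. Lemma~\ref{lem:fluct} and $m/k\to1$ give
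\begin{equation}\label{eq:unif}
\limsup_n\E\max_{T\subset C}\Big|\frac{\phi(T)}{kL}-f(\tau(T))\Big|\le3\sqrt{\kappa\gamma}.
\end{equation}
The maximum of $f$ on $[0,1]$ is $f^*=(\kappa-1)_+$, attained at an endpoint. Moreover
\[
f^*-f(\tau)\ge(1-\kappa)\tau\quad\text{if }\kappa<1,\qquad f^*-f(\tau)\ge(\kappa-1)(1-\tau)\quad\text{if }\kappa>1 .
\]
By \eqref{eq:mmse}, $\MM=1-\E\langle\tau(S\cap C)\rangle+o(1)$. Inserting \eqref{eq:unif} in \eqref{eq:sum2} therefore yields
\begin{equation}\label{eq:aon}
\limsup_n(1-\MM)\le\frac{6\sqrt{\kappa\gamma}}{1-\kappa}\quad(\kappa<1),\qquad
\limsup_n\MM\le\frac{6\sqrt{\kappa\gamma}}{\kappa-1}\quad(\kappa>1).
\end{equation}

For a sequence of type (b) we must have $\kappa\gamma=0$. Otherwise \eqref{eq:Kc} would give $c_n\to2\kappa/\gamma\in(0,\infty)$, which is type (a). Hence \eqref{eq:aon} proves the claims on the MMSE. Equations \eqref{eq:sum1} and \eqref{eq:unif} give
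\[
\frac I{kL}\longrightarrow\kappa-(\kappa-1)_+=\min\{\kappa,1\}.
\]
This is the claim on $I$ when $\kappa>0$. When $\kappa=0$ it is Lemma~\ref{lem:weak}.

Suppose now that $\kappa=\infty$. Keep each $G_{ij}$ with probability $s$, and otherwise replace it by a fresh Bernoulli$(p)$ variable. This produces the model with $s\Delta$ in place of $\Delta$ and cannot decrease the MMSE. Given $M>1$, continuity lets us choose $s=s_n$ so that the new model has $K=ML$. Applying \eqref{eq:aon} to it, along subsequences and with $\gamma\le1$, gives $\limsup\MM\le6\sqrt M/(M-1)$. As $M$ is arbitrary, $\MM\to0$.

By \eqref{eq:mmse}, a posterior sample then mislabels a given node with probability $2r(1-r)\MM=o(r)$. With $h_2$ the binary entropy, Fano's inequality gives $H(\bm X\mid\bm G)\le nh_2(o(r))=o(kL)$. Hence $I\sim kL$. \qed

\subsection{The range of the replica formula: proof of Theorem \ref{thm:range}}

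Let $\KG=k\delta^2/(4v(p))$ be the quadratic approximation of $K$. The next lemma is the all-or-nothing form of the replica potential, familiar from \cite{BMR}. Appendix~\ref{app:rs} proves it with the uniformity that we need.

\begin{lemma}[Replica potential]\label{lem:rs}
As $r\to0$, $\IRS=(1+o(1))\,k\min\{\KG,L\}$ uniformly in the other parameters.
\end{lemma}

By \eqref{eq:taylor},
\begin{equation}\label{eq:ratio}
\frac K{\KG}=\int_0^12(1-s)\frac{v(p)}{v(p+s\delta)}\,ds,\qquad
\frac{v(p+s\delta)}{v(p)}=(1+su)\Big(1-\frac{su\,p}{1-p}\Big).
\end{equation}
Concavity gives $v(p+s\delta)\ge(1-s)v(p)$, so $K\le2\KG\le kpu^2$. Since $p\le1/2$, condition \eqref{eq:crit} is equivalent to $kp/L\to\infty$.

\emph{Part (i), sufficiency.} Let $kp/L\to\infty$ and take any admissible sequence $\Delta$. Along a subsequence of type (a), $kp\le c_n$ would be bounded. So Theorem~\ref{thm:main}(b) applies. Along subsequences with $u\to0$, \eqref{eq:ratio} gives $K\sim\KG$. Along subsequences with $|u|$ bounded away from zero, both $\KG$ and, by \eqref{eq:Klow}, $K$ are at least a constant times $kp$, and hence eventually exceed $L$. In either case $I\sim\IRS$.

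\emph{Part (i), necessity.} Suppose that $kp\le ML$ along a subsequence, with $M>1$. Take $u=-M^{-1/2}$, which is admissible. Then $\gamma_n=0$, so the sequence is of type (b), and $K,\KG\le L$. The second expression in \eqref{eq:ratio} is at most $1-s^2u^2$. Therefore
\[
\frac I{\IRS}\sim\frac K{\KG}\ge\int_0^12(1-s)(1+s^2u^2)\,ds=1+\frac1{6M}.
\]

\emph{Part (ii).} The hypotheses imply $p\le kp/L\to0$. Choose $\delta=2\sqrt{Lv(p)/k}$, so that $\KG=L$ and $\IRS\sim kL$. We have $\delta\le2\sqrt p\to0$ and $(\rho u)^2\le16rL/(np)\to0$, so this choice is admissible for large $n$. Also $u\to\infty$, and \eqref{eq:ratio} gives $K/\KG\le2g(u)\to0$ for large $n$. By \eqref{eq:sum3} and \eqref{eq:lambda}, $I=o(kL)$.

\emph{Part (iii).} Equations \eqref{eq:sum3} and \eqref{eq:lambda}, together with $I\le H(\bm X)$, give $I\le(1+o(1))k\min\{K,L\}$ uniformly in $\Delta$. The bound $2$ follows from $K\le2\KG$.

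Given $\vartheta$, choose $u\in[-1,\infty)\setminus\{0\}$ with $g(u)=\vartheta$. Set $r=n^{-1/2}$, $p=L/(ku^2)$ and $\delta=up$. These parameters are admissible for large $n$, with $p\to0$, $np\to\infty$, $\lambda=O(rL)\to0$ and $\gamma_n\to0$. We have $\KG\sim L/4$, and $K/\KG\to\vartheta$ by \eqref{eq:ratio}. Theorem~\ref{thm:main}(b) gives $I/H(\bm X)\to\vartheta/4$ and $I/\IRS\to\vartheta$. \qed

\subsection{The transitions: proof of Theorem \ref{thm:dense}}

In the model \eqref{eq:example} we have $p\to0$, $np=zcr^{\gamma-1}\to\infty$ and $\Delta\sim c/n\ll p$. Hence it is admissible for large $n$, and $\lambda\sim cr^{1-\gamma}/z\to0$. Moreover $c_n=c$ and $\gamma_n=\gamma-(\ln z)/L$ for large $n$, so Theorem~\ref{thm:main}(a) applies. The measure $\nu_n$ of Section~\ref{sec:a} depends on neither $\gamma$ nor $z$. Section~\ref{sec:atoms} proves the following.

\begin{lemma}[Rational loads]\label{lem:atoms}
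Assume {\rm(s)} and $c_n\to c\in(0,\infty)$. If $t>1$ is rational and $\mu_c((t,\infty))>0$, then $\mu_c(\{t\})\ge\liminf_n\nu_n(\{t\})>0$.
\end{lemma}

Let $\gamma\in(2/c,1)$ be rational and $t=1/\gamma$. The mean of $\mu_c$ is $c/2>t$, so the lemma applies. The left and right derivatives of $\Phi_c$ at $\gamma$ are $\int_{[0,t]}b\,\mu_c(db)$ and $\int_{[0,t)}b\,\mu_c(db)$. They differ by $t\mu_c(\{t\})>0$, which proves (i).

For $z>1$, use \eqref{eq:sandwich} with $\varepsilon=t(\ln z)/L$. In the model with parameter $z$, the condition $\gamma_nb\le1-\varepsilon$ reads $b\le t$. In the model with parameter $1/z$, the condition $\gamma_nb<1+\varepsilon$ reads $b<t$. Hence, for large $n$,
\[
(1-r)\big(\MM(z)-\MM(1/z)\big)\ge\nu_n(\{t\})-\frac{2A}{t\ln z}.
\]
Since $A$ depends only on $c$, a large constant $z$ gives (ii).

A function of the form in (iii) is definable in the o-minimal structure $\mathbb R_{\rm an}$ generated by restricted analytic functions. Every definable function of one variable is continuously differentiable outside a finite set \cite{vdDM}. By (i), $\Phi_c$ does not have this property on $J$. \qed

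\section{The sum rule: proof of Proposition \ref{prop:sum}}\label{sec:sum}

For $S\subset\{1,\dots,n\}$, let $\bm x^S$ be the label vector whose small group is $S$, and let $\pi(S)=r^{|S|}(1-r)^{n-|S|}$ be its prior probability. Let $\PP_0$ be the law of $G(n,p)$. The densities with respect to $\PP_0$ of the law of $\bm G$ given $C=S$, and of the marginal law of $\bm G$, are
\[
\Lambda_S=\prod_{i<j}(1+\Delta x_i^Sx_j^SW_{ij}),\qquad \cZ=\sum_S\pi(S)\Lambda_S .
\]
The posterior probability of $S$ is $\pi(S)\Lambda_S/\cZ$, and $I=\E\ln\Lambda_C-\E\ln\cZ$.

\subsection{Pairs not contained in the small group}

Given $\bm X$, the pair $\{i,j\}$ contributes $\kl(p+\Delta X_iX_j\|p)$ to the mean of $\ln\Lambda_C$. This is at most the corresponding $\chi^2$-divergence $\lambda X_i^2X_j^2/n$. Since $\E[X_1^2X_2^2\bm 1_{\{1,2\}\not\subset C}]=1-(1-r)^2\le2r$,
\begin{equation}\label{eq:outside}
0\le\E\ln\Lambda_C-\E\,\ell(C)\le\lambda k .
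\end{equation}
The quantity $\E\ln\cZ$ is a relative entropy, hence nonnegative. This proves \eqref{eq:sum3}.

\subsection{Lower bound on the partition function}

The function $\widetilde\cZ=\sum_S\pi(S)e^{\ell(S)}$ is also a probability density with respect to $\PP_0$. Thus $\E[\widetilde\cZ/\cZ]\le1$, and Jensen's inequality gives $\E\ln\widetilde\cZ\le\E\ln\cZ$. Keep in $\widetilde\cZ$ only the term of a set $T$ attaining $\phi^*$. Since $\pi(T)\ge e^{-L|T|}(1-r)^n\ge e^{-L|T|-2k}$,
\begin{equation}\label{eq:low}
\E\ln\cZ\ge\E\,\phi^*-2k .
\end{equation}

\subsection{Upper bound on the partition function}

A direct first moment of $\cZ$ can be dominated by rare realisations of the graph inside $C$. We therefore divide each term by the contribution of its overlap with $C$ before averaging. Set
\[
Y=\sum_S\pi(S)\Lambda_S\,e^{-\phi(S\cap C)}=\cZ\,\big\langle e^{-\phi(S\cap C)}\big\rangle .
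\]
Jensen's inequality for the bracket gives
\begin{equation}\label{eq:jensen}
\ln\cZ\le\langle\phi(S\cap C)\rangle+\ln Y .
\end{equation}
Fix $S$ and $\bm X$, and put $T=S\cap C$ and $y_i=x_i^SX_i$. The factor $e^{-\ell(T)}$ cancels exactly the pairs inside $T$ in $\Lambda_S$. Since $\E[W_{ij}\mid\bm X]=\Delta X_iX_j/v(p)$, independence of the edges gives
\[
\E\big[\Lambda_Se^{-\ell(T)}\,\big|\,\bm X\big]=\prod_{\{i,j\}\not\subset T}\Big(1+\frac\lambda n\,y_iy_j\Big).
\]
All these factors are nonnegative, being means of nonnegative variables.

Now $y_i=1/\rho$ on $T$, $y_i=-1$ on $S\triangle C$, and $y_i=\rho$ elsewhere. A pair that meets $S\cup C$ but is not contained in $T$ thus has $y_iy_j\le1$, and there are at most $n|S\cup C|$ such pairs. A pair disjoint from $S\cup C$ has $y_iy_j=\rho^2$. As $n\rho^2/2\le k$, the product is at most $\exp\{\lambda(m+|S\setminus C|+k)\}$.

We also have $\pi(S)e^{L|T|}\le r^{|S\setminus C|}$. Summing separately over $S\cap C$ and $S\setminus C$,
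\[
\E[Y\mid\bm X]\le2^m e^{\lambda(m+k)}(1+re^\lambda)^n .
\]
By conditional Jensen and $\E m=k$, it follows that $\E\ln Y\le k(\ln2+2\lambda+e^\lambda)\le3ke^\lambda$.

\subsection{Conclusion}

Together with \eqref{eq:low} and \eqref{eq:jensen}, this gives the chain
\[
\E\,\phi^*-2k\le\E\ln\cZ\le\E\langle\phi(S\cap C)\rangle+3ke^\lambda\le\E\,\phi^*+3ke^\lambda .
\]
Comparing its first and third members proves \eqref{eq:sum2}. With \eqref{eq:outside}, the chain also shows that $I-\E[\ell(C)-\phi^*]$ lies between $-3ke^\lambda$ and $(\lambda+2)k$. This proves \eqref{eq:sum1}. \qed

\section{Rational loads: proof of Lemma \ref{lem:atoms}}\label{sec:atoms}

We exhibit a finite configuration that forces load $t$ and occurs a linear number of times. Fix an integer $s\ge1$ such that $st$ is an integer, and define
\[
a_1=\lfloor t\rfloor,\qquad a_j=\lfloor jt\rfloor-\lfloor(j-1)t\rfloor-1\quad(2\le j\le s).
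\]
These are integers in $[0,t]$. Let $\Gamma$ be the graph induced on $C$. For a tuple $(i_1,\dots,i_s)$ of distinct nodes of $\Gamma$, let $\Gamma'$ be the graph obtained by deleting them. Call the tuple \emph{good} if
\begin{itemize}
\item it induces exactly the path $i_1i_2\cdots i_s$;
\item each $i_j$ has exactly $a_j$ neighbours in $\Gamma'$;
\item all these neighbours have balanced load greater than $t$ in $\Gamma'$.
\end{itemize}

Given a good tuple, extend a balanced allocation of $\Gamma'$ to $\Gamma$ as follows. An edge between $i_j$ and $\Gamma'$ gives all its mass to $i_j$. With $\theta_j=jt-\lfloor jt\rfloor$, the edge $i_ji_{j+1}$ gives $\theta_j$ to $i_j$ and $1-\theta_j$ to $i_{j+1}$. Note that $\theta_s=0$. The load of $i_1$ is $a_1+\theta_1=t$, and for $j\ge2$ the load of $i_j$ is
\[
a_j+(1-\theta_{j-1})+\theta_j=t .
\]
Loads in $\Gamma'$ are unchanged. Path edges join nodes of equal load, and each remaining new edge gives its mass to its less loaded endpoint. The extension is therefore balanced. By uniqueness of balanced loads, $b_{i_1}=t$.

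We now count good tuples. Condition on $C$ with $|m-k|\le k^{2/3}$, an event of probability tending to one. For a fixed tuple, $\Gamma'$ has law $G(m-s,p_1)$ and is independent of the pairs meeting the tuple. Let $N$ be the number of its nodes of load greater than $t$, and put $\alpha=\mu_c((t,\infty))>0$. By \cite{AS}, $N\ge\alpha k/2$ with probability tending to one. The expected number of good tuples is thus at least
\[
m(m-1)\cdots(m-s+1)\,p_1^{s-1}(1-p_1)^{sm}\;\E\prod_{j=1}^s\binom N{a_j}p_1^{a_j}
\ \ge\ (1-o(1))\,k\,c^{s-1}e^{-sc}\prod_{j=1}^s\frac{(c\alpha/2)^{a_j}}{a_j!}.
\]
Every node in a good tuple has degree at most $t+2$ in $\Gamma$. So a given node is the first entry of at most $(t+2)^s$ good tuples. Hence $\liminf_n\nu_n(\{t\})>0$. Since $\{t\}$ is closed, weak convergence gives $\mu_c(\{t\})\ge\limsup_n\nu_n(\{t\})$. \qed

\section{Weak signals: proof of Lemma \ref{lem:weak}}\label{sec:weak}

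Equations \eqref{eq:sum3} and \eqref{eq:lambda} give $I\le(1+o(1))kK$ and $\lambda\to0$. For the lower bound the additive error in \eqref{eq:sum1} may be too large, so we argue one edge at a time.

Let $\mathcal F$ be generated by $X_3,\dots,X_n$ and all edge variables except $G_{12}$, and put $\hat p=\PP(G_{12}=1\mid\mathcal F)$. The chain rule and the fact that conditioning reduces entropy give
\begin{equation}\label{eq:chain}
I\ge\binom n2\big\{H(G_{12}\mid\mathcal F)-H(G_{12}\mid\bm X)\big\}
=\binom n2\E\,\kl(p+\Delta X_1X_2\|\hat p)
\ge\binom n2r^2\,\E\big[\kl(p_1\|\hat p)\,\big|\,1,2\in C\big].
\end{equation}
The labels $X_1,X_2$ are independent given $\mathcal F$. With $\eta_i=\PP(i\in C\mid\mathcal F)$ we get
\[
\hat p=p+\delta\zeta,\qquad \zeta=\frac{(\eta_1-r)(\eta_2-r)}{(1-r)^2}.
\]

We claim that $\eta_1\le4r^{3/4}$ with probability tending to one given $1,2\in C$. Let $P^+$ and $P^-$ be the laws of $(X_j,G_{1j})_{j\ge3}$ given $1\in C$ and given $1\notin C$. They are unaffected by conditioning on $X_2$. Let $Q$ be the law under which the $X_j$ follow the prior and the $G_{1j}$ are independent Bernoulli$(p)$ variables, independent of the labels. With $R^\pm=dP^\pm/dQ$,
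\[
\eta_1=\frac{rR^+}{rR^++(1-r)R^-}.
\]
Both densities have $Q$-mean one, and $\mathrm{Var}_Q(R^-)=(1+\rho\lambda/n)^{n-2}-1=O(r)$. By the Markov and Chebyshev inequalities, the event $\mathcal A=\{R^+>r^{-1/4}\}\cup\{R^-<1/2\}$ has $Q(\mathcal A)\le2r^{1/4}$ for large $n$. The relative entropy of $P^+$ with respect to $Q$ is
\[
(n-2)\big\{r\,\kl(p_1\|p)+(1-r)\,\kl(p-\Delta\|p)\big\}\le2K+\lambda .
\]
By data processing it is at least $P^+(\mathcal A)\ln(1/Q(\mathcal A))-\ln2$. Therefore
\[
P^+(\mathcal A)\le\frac{2K+\lambda+\ln2}{L/4-\ln2}\longrightarrow0 .
\]
Outside $\mathcal A$ we have $\eta_1\le4r^{3/4}$, which proves the claim. The same holds for $\eta_2$.

Given $1,2\in C$, we thus have $\zeta=O(r^{3/2})$ with probability tending to one. Since $|\delta|\le p/r$, on this event $|\hat p-p|=O(r^{1/2})\,p$. Then $\hat p/p$, $(1-\hat p)/(1-p)$ and $(p_1-\hat p)/\delta$ all tend to one uniformly. Formula \eqref{eq:taylor} gives $\kl(p_1\|\hat p)\ge(1-o(1))\kl(p_1\|p)$ on the event, and \eqref{eq:chain} gives $I\ge(1-o(1))kK$. \qed

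\appendix
\section{Uniform fluctuations: proof of Lemma \ref{lem:fluct}}\label{app:fluct}

Condition on $C$. For $\{i,j\}\subset C$, the variables $\xi_{ij}=\ln(1+\delta W_{ij})-\kl(p_1\|p)$ are independent and centred, with a common variance $\sigma^2$. Symmetrise with independent random signs, which costs a factor $2$. Then apply the sub-Gaussian maximal inequality, conditionally on $(\xi_{ij})$, to the $2^m$ signed sums and their negatives. This gives
\begin{equation}\label{eq:massart}
\E\Big[\max_{T\subset C}\Big|\sum_{\{i,j\}\subset T}\xi_{ij}\Big|\;\Big|\;C\Big]
\le2\,\E\Big[\Big(2\ln(2^{m+1})\sum_{\{i,j\}\subset C}\xi_{ij}^2\Big)^{1/2}\;\Big|\;C\Big]\le2m^{3/2}\sigma .
\end{equation}
To bound $\sigma$ we use
\[
x\ln^2x\le\big(2+(\ln x)_+\big)(x\ln x-x+1),\qquad x\ge0 .
\]
For $x\le1$, the right side minus the left side has derivative $-\ln^2x$ and vanishes at $1$. For $x=e^y\ge1$, the inequality is equivalent to $\tanh(y/2)\le y/2$.

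Apply it to $R=1+\delta W_{12}$. Since $p\le1/2$, we have $R\le\max\{2,p_1/p\}$. With $\E_0$ the expectation under $\PP_0$,
\[
\sigma^2\le\E_0[R\ln^2R]\le(3+\gamma_nL)\,\E_0[R\ln R-R+1]=(3+\gamma_nL)\frac{2K}k .
\]
Averaging \eqref{eq:massart} and using $\E m^{3/2}\sim k^{3/2}$ completes the proof. \qed

\section{The replica potential: proof of Lemma \ref{lem:rs}}\label{app:rs}

Let $\iota(q)=I(X;\sqrt q\,X+Z)$. The expectation in the definition of $\Psi$ equals $q/2-\iota(q)$, so
\[
\Psi(q,\lambda,r)=\frac{(\lambda-q)^2}{4\lambda}+\iota(q).
\]
We claim that $\iota(q)=(1+o(1))\min\{q/2,rL\}$ uniformly in $q>0$. The upper bound follows from $\iota(q)\le q/2$ and $\iota(q)\le h_2(r)\sim rL$.

The function $\iota$ is nondecreasing and concave with $\iota(0)=0$ \cite{GSV}. For the lower bound it thus suffices to show $\iota(q_0)\ge(1-o(1))rL$ at $q_0=2r(1-r)L$. At this value the two conditional means of the output differ by $\sqrt{2L}$. Given $X>0$, the likelihood ratio between the two conditional laws is distributed as $e^{L+\sqrt{2L}Z}$. The mutual information is the average relative entropy of the conditional output law from the marginal one. Keeping only the term $X>0$ gives
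\[
\iota(q_0)\ge-r\,\E\ln\big(r+(1-r)e^{-L-\sqrt{2L}Z}\big)\ge rL-r\,\E\ln\big(1+e^{-\sqrt{2L}Z}\big)=r\big(L-O(\sqrt L)\big).
\]
This proves the claim. Both terms of $\Psi$ are nonnegative, so
\[
\min_{q\in[0,\lambda]}\Psi(q,\lambda,r)\sim\min_{q\in[0,\lambda]}\min\Big\{\frac\lambda4+\frac{q^2}{4\lambda},\ \frac{(\lambda-q)^2}{4\lambda}+rL\Big\}=\min\Big\{\frac\lambda4,\,rL\Big\}
\]
uniformly in $\lambda>0$. Finally $n\lambda/4=k\KG/(1-r)^2$. \qed

\begin{thebibliography}{99}
\bibitem{AS} V. Anantharam and J. Salez, The densest subgraph problem in sparse random graphs, \emph{Ann. Appl. Probab.} 26 (2016), 305--327.
\bibitem{BCM} J. Barbier, C. L. Chan and N. Macris, Mutual information for the stochastic block model by the adaptive interpolation method, arXiv:1902.07273.
\bibitem{BMR} J. Barbier, N. Macris and C. Rush, All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation, \emph{NeurIPS}, 2020.
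\bibitem{CG} Y. Chen and X. Guo, Recovery of planted independent sets and pointwise anti-concentration of the independence number, arXiv:2612.44343.
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, Information-theoretic thresholds from the cavity method, arXiv:1611.00814.
\bibitem{DAM} Y. Deshpande, E. Abbe and A. Montanari, Asymptotic mutual information for the two-groups stochastic block model, arXiv:1507.08685.
\bibitem{DD} J. Ding and H. Du, Matching recovery threshold for correlated random graphs, \emph{Ann. Statist.} 51 (2023).
\bibitem{DM} T. Dominguez and J.-C. Mourrat, Mutual information for the sparse stochastic block model, arXiv:2209.04513.
\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{Du} H. Du, Optimal recovery of correlated Erd\H{o}s--R\'enyi graphs, arXiv:2502.12077.
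\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.
\bibitem{Haj} B. Hajek, Performance of global load balancing by local adjustment, \emph{IEEE Trans. Inform. Theory} 36 (1990), 1398--1414.
\bibitem{HWX} B. Hajek, Y. Wu and J. Xu, Information limits for recovering a hidden community, \emph{IEEE Trans. Inform. Theory} 63 (2017).
\bibitem{LPRZ} D. Lee, F. Pernice, A. Rajaraman and I. Zadik, The fundamental limits of recovering planted subgraphs, arXiv:2503.15723.
\bibitem{LM} M. Lelarge and L. Miolane, Fundamental limits of symmetric low-rank matrix estimation, arXiv:1611.03888.
\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik, Sharp thresholds in inference of planted subgraphs, arXiv:2302.14830.
\bibitem{NZ} J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, \emph{NeurIPS}, 2020.
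\bibitem{RMV} G. Reeves, V. Mayya and A. Volfovsky, The geometry of community detection via the MMSE matrix, arXiv:1907.02496.
\bibitem{Vas} L. Vassaux, Graph alignment in sparse inhomogeneous models via self-overlap, arXiv:2607.14948.
\end{thebibliography}

\end{document}
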